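# What Can Order Alone Teach: On Learning DNF and Relevant Subspaces from Examples Sorted by Clarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who receives a random labeled sample and may only sort it. She puts clear examples first, where an example is clear if its label tends to survive noise on the features. For Boolean rules over features thresholded at 1/2, and a fixed noise model, we prove that the sorted sample suffices to learn DNF formulas in polynomial time under the uniform distribution on $[0,1]^d$. It also suffices for logarithmic-depth decision trees under any distribution of the thresholded bits, provided the distances from the thresholds are independent and uniform. The learner makes no queries and does not know the noise model. Under a subexponential hardness assumption for learning with errors, no polynomial-time algorithm learns these trees from shuffled examples. For Gaussian inputs and any concept with $k$ relevant directions, we show that two passes, sorted at suitably related noise levels, let a spectral method remove the irrelevant directions, up to an error governed by the concept's noise sensitivity. At fixed noise and accuracy, the number of examples is linear in $d$ and polynomial in $k$.

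## 1 Introduction

People tend to teach with clear cases before ambiguous ones. Khan, Zhu and Mutlu [18] observed this in participants who taught a threshold concept to a robot, although the teaching dimension model [12] recommends starting at the boundary. Their explanation was that the learner must cope with many irrelevant dimensions, and that clear examples favor the relevant one. They proved this for a single axis-parallel threshold and a learner that picks a random consistent hypothesis.

A single threshold is easy to learn in any order. Irrelevant dimensions become a serious obstacle when features matter only in combination, as in decision trees and DNF formulas. This raises a basic question about curriculum learning [2]: *can presenting the same examples from clear to ambiguous turn an intractable learning problem into a tractable one?*

We show that it can. Our teacher judges an example by how often she would classify it correctly after a noisy look at its features. She sorts an i.i.d. sample by this score and changes nothing else. We obtain three results.

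(i) For Boolean rules over thresholded features and a fixed noise model, DNF formulas are learnable in polynomial time under the uniform distribution on the cube. So are logarithmic-depth decision trees, under any distribution of the thresholded bits, if the distances from the thresholds are independent and uniform (Theorem 5). For rules with few relevant features, sorting by distance to the decision boundary also works (Theorem 6).

(ii) For Gaussian inputs and any concept with $k$ relevant directions, two passes sorted at related noise levels reveal a $k$-dimensional subspace that supports a good classifier. Its error is at most $\varepsilon$ plus twice the error of one noisy look. The sample size is linear in $d$, and polynomial in $k$, $1/\varepsilon$ and the inverse noise level (Theorem 8).

(iii) Under a subexponential hardness assumption for learning with errors (LWE), the advantage over shuffled examples in the Boolean setting is superpolynomial, against every learning algorithm (Corollary 10).

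The reason is that the *square* of an example's clarity has moments equal to squared derivatives of the smoothed concept. Correlations with the label can cancel, but these squares cannot. The order alone is enough to detect them.

## 2 Existing Accounts of Curricula

One line of work analyzes a particular learner. Easy examples can speed up stochastic gradient descent on convex losses [24], and teacher-student networks show easy-to-hard effects when a sparse signal is hidden among irrelevant inputs [20]. In standard benchmarks the gains are often small [25]. For parities, Cornacchia and Mossel [8] obtain a large gain by changing the input distribution during training.

The closest result for a common sample is due to Abbe, Cornacchia and Lotfi [1]. They prove a polynomial gap in the number of noisy gradient steps for parities, on a mixture of sparse and dense inputs. Their easy examples are recognizable from the inputs, so an unrestricted learner could sort them itself. *We ask for a gap that no efficient learner can close, for general classes of rules.*

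A second line gives the learner stronger access to the target. From uniform random examples, polynomial-size DNF is learnable in time $d^{O(\log d)}$ [22], and statistical query algorithms cannot do better [3]. Polynomial time is possible with membership queries [19, 15], with correlated examples from a random walk [5], and under randomly perturbed product distributions [16]. Comparisons of distance to the boundary have been used to save labels in active learning [17]. For Gaussian concepts with $k$ relevant directions, low-degree methods can require about $d^{k/2}$ examples [9], whereas queries allow efficient dimension reduction [10].

We borrow several ideas from this line. Growing sets of features one at a time comes from [5, 16], and the use of random biases to expose subsets of a large coefficient comes from [16]. That large low-degree Fourier coefficients suffice to learn DNF is due to [16], and we use Feldman's version [11]. Dimension reduction through the gradients of the smoothed concept comes from [10]. Our spectral estimator is a cumulative form [26] of sliced average variance estimation [7], related to filtered PCA [6]. Our contribution is to obtain the required information from an ordering, with no perturbed example or score ever shown.

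An unrestricted teacher could encode the target in the permutation, which is the familiar problem of collusion [13]. Our teacher follows one rule for all targets, and our learners are fixed before her noise model is chosen.

## 3 Teaching Boolean Rules by Sorting

### 3.1 Setting and Assumptions

The instance space is $[0,1]^d$. We write each feature as $x_i=(1+b_iu_i)/2$, where $b_i\in\{\pm1\}$ is its *side* of the threshold $1/2$ and $u_i\in[0,1]$ is its *strength*. The label is $y=g(\mathbf b)$ for a rule $g:\{\pm1\}^d\to\{\pm1\}$. The sides follow a distribution $D$. The strengths are uniform, independent of each other and of $\mathbf b$. If $D$ is uniform, then $\mathbf x$ is uniform on the cube.

A *look* at $\mathbf x$ is a random vector $\mathbf b'\in\{\pm1\}^d$ whose coordinates are independent given $\mathbf x$, with
$$\Pr(b_i'=b_i\mid \mathbf x)=\tfrac12\big(1+\mu_i(u_i)\big).$$
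We assume only that each $\mu_i:[0,1]\to[0,1]$ is strictly increasing, so that stronger features are misread less often. Adding Gaussian noise to $\mathbf x$ is one example. The *outcome* of the look is $g(\mathbf b)g(\mathbf b')$, which is $+1$ when the look gives the right label. The *clarity* $c(\mathbf x)$ is the expected outcome given $\mathbf x$.

An *$m$-look teacher*, with $2\le m\le\infty$, receives $n$ i.i.d. examples. She gives each a score $\xi$, the average outcome of $m$ independent looks. For $m=\infty$ the score is $c(\mathbf x)$. She presents the examples in nonincreasing order of score, breaking ties at random. The learner sees only the sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$.

For $g(\mathbf b)=b_1$ and uniform $D$, this is the task of [18]. There $c(\mathbf x)=\mu_1(u_1)$, so sorting by clarity starts at the extremes and moves toward the boundary.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\varepsilon,\delta\in(0,1/2)$. Our first lemma lets the learner use prefixes of the sequence in place of the hidden scores.

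**Lemma 1.** *Let $q=(m\xi^2-1)/(m-1)$, with $q=\xi^2$ if $m=\infty$. Then $|\xi|,|q|\le1$, $\mathbb E[\xi\mid\mathbf x]=c(\mathbf x)$ and $\mathbb E[q\mid\mathbf x]=c(\mathbf x)^2$. For any real numbers $v_1,\dots,v_n$,*
$$\max\Big(\Big|\sum_t\xi_tv_t\Big|,\Big|\sum_tq_tv_t\Big|\Big)\le5\max_t\Big|\sum_{r\le t}v_r\Big|.$$

*Proof.* The expectations follow from $\mathbb E[\xi^2\mid\mathbf x]=1/m+(1-1/m)c^2$. Along the sequence, $\xi_t$ is monotone, while $q_t$ first falls and then rises. Both lie in $[-1,1]$, so both have total variation at most 4. With $V_t=\sum_{r\le t}v_r$, we have $\sum_tq_tv_t=q_nV_n+\sum_{t<n}(q_t-q_{t+1})V_t$, and likewise for $\xi$. $\square$

### 3.2 Squared Clarity Exposes the Interactions

Let $w_1,w_2,w_3$ be the functions on $[0,1]$ whose values on the four quarters are $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. They span the mean-zero functions that are constant on each quarter.

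**Lemma 2.** *For each $i$ there is a function $\psi_i=\sum_{a=1}^3\alpha_{ia}w_a$ such that, for uniform $u$,*
$$\mathbb E\psi_i=0,\qquad \mathbb E\psi_i\mu_i=0,\qquad \mathbb E\psi_i\mu_i^2=1.$$

*Proof.* The functions constant on each of $[0,\frac14)$, $[\frac14,\frac34)$ and $[\frac34,1]$ form a three-dimensional space. It contains a nonzero $\psi$ orthogonal to $1$ and $\mu_i$. Since $\mu_i$ is strictly increasing, there is a polynomial $p(z)=\pm\prod_{t\in T}(z-\mu_i(t))$, with $T\subseteq\{\frac14,\frac34\}$, such that $\psi\,p(\mu_i)\ge0$. Moreover, $p(\mu_i)$ vanishes at no more than two points. Thus $\mathbb E\psi\,p(\mu_i)>0$, which forces $\mathbb E\psi\mu_i^2\ne0$. Now rescale $\psi$. $\square$

We summarize the teacher by the number $K=\max_i\sum_a|\alpha_{ia}|\ge1$. If all features share one fixed $\mu$, then $K$ is a constant, independent of $d$ and $g$.

Extend $g$ to its multilinear polynomial $g(\mathbf z)=\sum_S\hat g(S)\prod_{i\in S}z_i$. Let $\partial_I$ differentiate once in each variable of $I$. From now on, set $z_i=b_i\mu_i(u_i)$ and define the *weight* of a set of features by
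$$W(I)=\mathbb E\big[(\partial_Ig(\mathbf z))^2\big].$$

**Lemma 3.** *For every $D$, every $g$ and all $I\subseteq S\subseteq[d]$,*
$$\mathbb E\Big[c(\mathbf x)^2\prod_{i\in I}\psi_i(u_i)\Big]=W(I)\qquad\text{and}\qquad W(I)\ge K^{-|S\setminus I|}\,W(S).$$

*Proof.* Given $\mathbf x$, the coordinates of $\mathbf b'$ are independent with mean $\mathbf z$. Hence $c(\mathbf x)=g(\mathbf b)g(\mathbf z)$ and $c(\mathbf x)^2=g(\mathbf z)^2$.

Any multilinear $h$ can be written as $h(\mathbf z)=h_0+b_i\mu_i(u_i)\,\partial_ih$, where neither $h_0$ nor $\partial_ih$ depends on $u_i$. Integrating over $u_i$ alone gives
$$\mathbb E_{u_i}[h^2\psi_i]=(\partial_ih)^2,\qquad \mathbb E_{u_i}[h^2]\ge\operatorname{Var}(\mu_i)\,(\partial_ih)^2.$$
Applying the first relation to each $i\in I$ in turn proves the identity. Next, $1=\mathbb E[\psi_i(\mu_i-\mathbb E\mu_i)^2]\le K\operatorname{Var}(\mu_i)$. Applying the second relation to each $i\in S\setminus I$ therefore proves the inequality. $\square$

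Every subset of a heavy set thus leaves a trace in the order. Labels have no such property. For a parity under uniform $D$, every proper subset of the relevant features is independent of the label.

### 3.3 A Search over Prefixes Finds the Heavy Sets

For $I\subseteq[d]$ and $\mathbf a\in\{1,2,3\}^I$, call $\Psi_{I,\mathbf a}(\mathbf x)=\prod_{i\in I}w_{a_i}(u_i)$ a *character* of order $|I|$. Characters take values $\pm1$, and the product of two distinct characters is a character of mean zero. The learner can compute
$$Z(I)=\max_{\mathbf a,\,t}\Big|\frac1n\sum_{r\le t}\Psi_{I,\mathbf a}(\mathbf x_r)\Big|.$$

Given a degree $L\ge1$, it sets
$$\lambda=\ln\big(4(4d)^{2L}/\delta\big),\qquad\theta=(128\lambda/n)^{1/4}.\tag{1}$$
It starts with $\Lambda_0=\{\emptyset\}$. It forms $\Lambda_{j+1}$ by adding one feature to a set in $\Lambda_j$ in all possible ways, keeping the sets with $Z\ge\theta$. It returns $\Lambda=\Lambda_0\cup\dots\cup\Lambda_L$. The search uses neither $m$, nor the $\mu_i$, nor the labels.

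**Proposition 4.** *Suppose $\theta\le1$. With probability at least $1-\delta$, we have $|\Lambda|\le16\theta^{-3}$, and $\Lambda$ contains all subsets of every $S$ with $|S|\le L$ and $W(S)\ge10K^L\theta$.*

*Proof.* There are at most $(4d)^{2L}$ characters $\Psi$ of order at most $2L$. Averages over the whole sample do not depend on the order. By Hoeffding's inequality [14], with probability at least $1-\delta$, the sample averages of all these $\Psi$ and $q\Psi$ are within $\theta^2/8$ of their expectations. Assume this event.

Let $I\subseteq S$, with $S$ as stated. The function $\prod_{i\in I}\psi_i$ is a combination of the $\Psi_{I,\mathbf a}$ whose coefficients have total absolute value at most $K^{|I|}$. By Lemmas 1 and 3, some $\mathbf a$ satisfies
$$|\mathbb E\,q\Psi_{I,\mathbf a}|\ge K^{-|I|}W(I)\ge K^{-L}W(S)\ge10\theta.$$
The corresponding sample average is at least $9\theta$ in absolute value, so Lemma 1 gives $Z(I)\ge\theta$. By induction on $|I|$, all subsets of $S$ enter $\Lambda$.

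We now bound $|\Lambda|$. Suppose $Z(I)\ge\theta$. Rounding the maximizing $t$ down to a multiple of $\lceil\theta n/2\rceil$ leaves a normalized prefix sum of absolute value at least $\theta/2$. There are at most $2/\theta$ positive multiples. Fix one such $t$, and suppose that $N$ distinct characters of order at most $L$ reach $\theta/2$ there. With suitable signs $\sigma_j$, the Cauchy–Schwarz inequality gives
$$\frac{N\theta}2\le\frac1n\sum_{r\le t}\sum_j\sigma_j\Psi_j(\mathbf x_r)\le\Big(\frac1n\sum_{r\le n}\Big(\sum_j\sigma_j\Psi_j(\mathbf x_r)\Big)^2\Big)^{1/2}\le\Big(N+\frac{N^2\theta^2}8\Big)^{1/2}.$$
Hence $N\le8\theta^{-2}$, and summing over $t$ gives $|\Lambda|\le16\theta^{-3}$. $\square$

The learner aborts if its list exceeds this size. The search therefore takes time polynomial in $n$, $d$ and $3^L$.

### 3.4 Sorted Examples Teach DNF and Shallow Trees in Polynomial Time

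We use two results of Feldman, both for the uniform distribution on $\{\pm1\}^d$.

**(F1)** [11, Theorem 4.1] Suppose we are given a vector with $O(\gamma^{-2})$ nonzero entries that is within $\gamma$ of $\hat g(S)$ for all $|S|\le L$, where $g$ is Boolean. In time $\mathrm{poly}(d,1/\gamma,\log(1/\delta))$ and with probability at least $1-\delta$, one can construct $h:\{\pm1\}^d\to[-1,1]$ with $|\hat h(S)-\hat g(S)|\le5\gamma$ for all $|S|\le L$.

**(F2)** [11, Theorem 3.8] If $g$ is an $s$-term DNF, $\eta\in(0,1)$ and $L=\lfloor\log_2(s/\eta)\rfloor$, then every $h:\{\pm1\}^d\to[-1,1]$ satisfies
$$\mathbb E|g-h|\le(2s+1)\max_{|S|\le L}|\hat g(S)-\hat h(S)|+4\eta.$$

**Theorem 5.** *In the setting of Section 3.1, let the examples be sorted by an $m$-look teacher with constant $K$, where $2\le m\le\infty$. In each case below, a learner running in time $\mathrm{poly}(n,d)$ achieves error at most $\varepsilon$ with probability at least $1-\delta$. The learner knows $\varepsilon$, $\delta$, and $s$ or $L$. It does not know $m$, $K$ or the $\mu_i$.*

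*(a) $D$ is uniform, $g$ is an $s$-term DNF, and*
$$n\ge(s/\varepsilon)^{C\log(2K)}\log(d/\delta).$$

*(b) $D$ is arbitrary and unknown, $g$ has degree at most $L$ as a real polynomial, and*
$$n\ge(2K)^{CL}\,\varepsilon^{-C}\log(d/\delta).$$
*This includes decision trees of depth $L$ and rules with $L$ relevant features.*

*Proof.* We allow failure probability $3\delta$ and rescale at the end. Assume the conclusion of Proposition 4.

(a) Take $L=\lfloor\log_2(8s/\varepsilon)\rfloor$ and $\gamma=\varepsilon/(30(2s+1))$. By (1), the sample size ensures $10K^L\theta\le\gamma^2$. The $z_i$ are independent with mean zero, so
$$W(S)\ge(\mathbb E\,\partial_Sg(\mathbf z))^2=\hat g(S)^2.$$
Thus $\Lambda$ contains every $S$ with $|S|\le L$ and $|\hat g(S)|\ge\gamma$.

By Hoeffding's inequality, with probability at least $1-\delta$, the sample average of $y\prod_{i\in S}b_i$ is within $\gamma$ of $\hat g(S)$ for all $|S|\le L$ simultaneously. Compute these averages for $S\in\Lambda$. Keep those of magnitude at least $2\gamma$, and use zero for all other sets. The resulting vector is accurate to $3\gamma$ up to degree $L$, and by Parseval's identity it has at most $\gamma^{-2}$ nonzero entries. By (F1), and (F2) with $\eta=\varepsilon/8$, we obtain $h$ with
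$$\Pr(\operatorname{sign}h\ne g)\le\mathbb E|g-h|\le15\gamma(2s+1)+\varepsilon/2=\varepsilon.$$

(b) The sample size ensures $10K^L\theta\le4^{-L}$ and $\theta\le c_0\varepsilon^2$, for a small absolute constant $c_0$. Let $S$ be maximal under inclusion among the sets with $\hat g(S)\ne0$. Then $\partial_Sg$ is the constant $\hat g(S)$. It is also a signed average of $2^{|S|}$ values of $g$, so $|\hat g(S)|\ge2^{-L}$ and $W(S)\ge4^{-L}$. Consequently, $\Lambda$ contains every monomial of $g$.

The learner solves a linear system to find a polynomial $p$, with monomials in $\Lambda$, such that $p(\mathbf b_t)=y_t$ for all $t$. It outputs $\operatorname{sign}p$.

Let $N=\lfloor16\theta^{-3}\rfloor$. By Sauer's lemma, signs of polynomials with at most $N$ monomials of degree at most $L$ produce at most $\Pi=(d+1)^{LN}(2n+1)^N$ labelings of $2n$ points. For $n\ge8/\varepsilon$, the probability that some such hypothesis fits the sample and has error above $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon n/2}$ [4]. By (1),
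$$\ln\Pi\le C\lambda N\ln(e/\theta),\qquad \varepsilon n\ge8\lambda N\varepsilon/\theta.$$
Since $\theta\le c_0\varepsilon^2$, this probability is at most $e^{-\lambda}\le\delta$. $\square$

Two looks per example are enough, so the teacher need only deal the sample into three piles. Irrelevant features enter the sample size only through $\log d$.

### 3.5 Distance to the Boundary Suffices When Few Features Matter

In [18], an example is easy if it is far from the decision boundary. For general rules, this order differs from the order by clarity. We show that it still teaches *$k$-juntas*, the rules with at most $k$ relevant features. The learner simply attends to features that are unusually strong early in the sequence.

**Theorem 6.** *Let the examples be distributed as in Section 3.1, with $D$ arbitrary and $g$ a nonconstant $k$-junta. Sort them by nonincreasing $\ell_p$ distance to the opposite class, for any $1\le p\le\infty$. If $n\ge(2k)^{Ck}\varepsilon^{-2}\log(d/\delta)$, then a learner that knows $k$ and $\varepsilon$ achieves error at most $\varepsilon$ with probability at least $1-\delta$, in time $\mathrm{poly}(n,d)$.*

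*Proof.* Let $J$ be the set of relevant features. Call $B\subseteq J$ a *block* for $\mathbf b$ if flipping the sides in $B$ changes $g(\mathbf b)$. The distance to the opposite class is $\frac12\min_B\|\mathbf u_B\|_p$, with the minimum over blocks. Let $F$ indicate that $\min_B\|\mathbf u_B\|_p\ge\frac12$. The examples with $F=1$ form a prefix.

Put $\alpha=1/(4k)$ and $\tau=\varepsilon\alpha^{k+2}$. The learner selects
$$R=\Big\{i:\ \max_t\sum_{r\le t}\big(u_{ri}-\tfrac12\big)\ge\tau n\Big\}.$$
It labels a test point by copying any training example with the same sides on $R$, and guesses if there is none.

Let $e_i(\mathbf b)=\mathbb E[F\,(u_i-\frac12)\mid\mathbf b]$ and $R_0=\{i\in J:\mathbb Ee_i(\mathbf b)\ge2\tau\}$. By Hoeffding's inequality, each $i\in R_0$ is missed with probability at most $e^{-2\tau^2n}$. The strengths of a feature outside $J$ are independent of the order. The maximal form of the same inequality therefore bounds its chance of selection by $e^{-2\tau^2n}$. Hence $R_0\subseteq R\subseteq J$ with probability at least $1-\delta/2$.

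With everything except $u_i$ fixed, $F$ is nondecreasing in $u_i$, with a step at some $a\in[0,1]$. Then $\int_0^1F\,(u_i-\frac12)\,du_i=a(1-a)/2$. In particular, $e_i(\mathbf b)\ge0$.

Call $\mathbf b$ *bad* if its sides on $R_0$ do not determine $g$. A bad $\mathbf b$ has a block $B\subseteq J\setminus R_0$. Start with independent uniform strengths in $[\frac12,1]$ on $J$, so that $F=1$. In a fixed order, replace those in $B$ by independent uniform values in $[\alpha,2\alpha)$. At the end, $F=0$. So for some $i\in B$, replacing $u_i$ changes $F$ with probability at least $1/k$.

When this happens, the step for $u_i$ satisfies $a\ge\alpha$. It also satisfies $a\le\frac12$, because every block avoiding $i$ has norm at least $\frac12$. At that stage, the law of the other relevant strengths has density at most $\alpha^{-(k-1)}$. Therefore
$$e_i(\mathbf b)\ge\frac{\alpha^{k-1}}k\cdot\frac\alpha4=\alpha^{k+1}.$$
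Summing over $i\in J\setminus R_0$ and averaging gives $\alpha^{k+1}\Pr(\mathbf b\text{ is bad})\le2k\tau$. Thus $\Pr(\mathbf b\text{ is bad})\le\varepsilon/2$.

Finally, with probability at least $1-\delta/2$, the sample contains every pattern on $J$ of mass at least $\varepsilon2^{-k-1}$. The other patterns have total mass at most $\varepsilon/2$. The prediction is correct whenever $\mathbf b$ is not bad and its pattern was seen. $\square$

## 4 Teaching Concepts with Arbitrary Boundaries

### 4.1 Setting and Assumptions

A footnote in [18] raises the case of linear separators that are not parallel to the axes. We allow any measurable boundary in any unknown subspace. Let $\mathbf x\sim N(0,I_d)$, and let $f:\mathbb R^d\to\{\pm1\}$ depend only on $P\mathbf x$, where $P$ is the orthogonal projection onto a $k$-dimensional subspace $U$.

A look of *fidelity* $\rho\in(0,1)$ is $\mathbf x'=\rho\mathbf x+\sqrt{1-\rho^2}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent standard Gaussian vector. Its outcome is $f(\mathbf x)f(\mathbf x')$. Writing $T_\rho f(\mathbf x)=\mathbb E[f(\mathbf x')\mid\mathbf x]$, the clarity is $c_\rho=f\cdot T_\rho f$. Scores and sorting are as before, so Lemma 1 applies.

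Let $\nu=\Pr(f(\mathbf x')\ne f(\mathbf x))$ be the error of one look of fidelity $\rho$. For every $f$, it tends to zero as $\rho\to1$.

The teacher makes two passes through the sample. She sorts one with fidelity $\rho$ and the other with fidelity $\rho^2$.

### 4.2 Two Noise Levels Determine the Gradient Matrix

Let $H(\mathbf x)=\mathbf x\mathbf x^\top-I$ and $G=\mathbb E[\nabla T_\rho f\,(\nabla T_\rho f)^\top]$. The matrix $G$ measures how much the smoothed concept varies in each direction. In [10] it is estimated with queries. We express it through clarity.

**Lemma 7.** *For every measurable $f:\mathbb R^d\to\{\pm1\}$,*
$$2(1-\rho^2)^2\,G=(1+\rho^4)\,\mathbb E[c_\rho^2H]-2\rho^2\,\mathbb E[c_{\rho^2}H].$$

*Proof.* Both sides are symmetric, so by rotation it suffices to compare their $(1,1)$ entries. Expand $f=\sum_\alpha f_\alpha h_\alpha$ in orthonormal Hermite polynomials. Recall that $T_ah_\alpha=a^{|\alpha|}h_\alpha$, with $T_1$ the identity. In one variable, $h_j'=\sqrt j\,h_{j-1}$ and
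$$(x^2-1)h_j=2j\,h_j+\sqrt{(j+1)(j+2)}\,h_{j+2}+\sqrt{j(j-1)}\,h_{j-2}.$$
The derivative formula gives $G_{11}=\sum_\alpha\alpha_1\rho^{2|\alpha|}f_\alpha^2$. For $a,a'\in(0,1]$ with $aa'=\rho^2$, the recurrence gives
$$\mathbb E[(x_1^2-1)\,T_af\,T_{a'}f]=2G_{11}+(a^2+a'^2)B,$$
where
$$B=\sum_\alpha\rho^{2|\alpha|}\sqrt{(\alpha_1+1)(\alpha_1+2)}\;f_\alpha f_{\alpha+(2,0,\dots,0)}.$$
The series converge absolutely because $\rho<1$. Taking $(a,a')=(\rho,\rho)$ and then $(1,\rho^2)$ yields
$$\mathbb E[c_\rho^2H_{11}]=2G_{11}+2\rho^2B,\qquad\mathbb E[c_{\rho^2}H_{11}]=2G_{11}+(1+\rho^4)B.$$
Eliminating $B$ proves the lemma. $\square$

Thus any direction along which the smoothed concept varies has an unusual second moment among the clearer examples of at least one pass.

### 4.3 Linearly Many Examples Remove the Irrelevant Dimensions

For each pass and each $t\le n$, the learner forms $M_t=\frac1n\sum_{r\le t}H(\mathbf x_r)$. It computes
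$$A=\frac1n\sum_{\text{both passes}}\ \sum_{t=1}^nM_t^2$$
and returns the span $\hat U$ of the top $k$ eigenvectors of $A$. It uses neither $\rho$ nor the labels.

**Theorem 8.** *In the setting of Section 4.1, let each pass use $m\ge2$ looks per example, and suppose that*
$$n\ge\frac{Ck^6}{\varepsilon^8(1-\rho)^8}\,(d+\log n).$$
*With probability at least $0.9$, some classifier that depends only on the projection of $\mathbf x$ onto $\hat U$ has error at most $2\nu+\varepsilon$.*

*Proof.* Let $N_t=PM_tP$ and $\Delta=C\sqrt{(d+\log n)/n}$. The assumption on $n$ makes $\Delta\le1$. We first show that, with probability at least $0.95$,
$$\|M_t-N_t\|\le\Delta\quad\text{for all }t\text{ in both passes.}\tag{2}$$

We use the following bound [23, Corollary 5.35]. Except with probability $2e^{-a^2/2}$, a standard Gaussian $t\times j$ matrix has largest singular value at most $\sqrt t+\sqrt j+a$ and, if $t\ge j$, smallest singular value at least $\sqrt t-\sqrt j-a$. Take $a=C\sqrt{\log n}$.

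Both orders are independent of the irrelevant components $(I-P)\mathbf x_r$. Condition on the relevant components and on the orders. Let the rows of $X$ and $Y$ hold the coordinates of the first $t$ examples in $U$ and $U^\perp$, respectively. Then $Y$ is standard Gaussian. The nonzero blocks of $n(M_t-N_t)$ are $Y^\top Y-tI$, $X^\top Y$ and its transpose. Apply the bound to $Y$, and to the projection of its columns onto the column space of $X$. This gives
$$\|Y^\top Y-tI\|\le2\sqrt t(\sqrt d+a)+(\sqrt d+a)^2,\qquad\|X^\top Y\|\le\|X\|(2\sqrt d+a).$$
Each $X$ consists of rows of a single Gaussian $n\times k$ matrix, whose norm is at most $3\sqrt n$ with probability at least $0.99$. A union bound over the $2n$ prefixes proves (2).

By Markov's inequality, the following also hold together with probability at least $0.95$:
$$\frac1n\sum_r(\|P\mathbf x_r\|^2+1)^2\le Ck^2,\tag{3}$$
$$\Big\|\frac1n\sum_rq_rPH(\mathbf x_r)P-\mathbb E[c_\rho^2H]\Big\|+\Big\|\frac1n\sum_r\xi_rPH(\mathbf x_r)P-\mathbb E[c_{\rho^2}H]\Big\|\le\frac{Ck}{\sqrt n}.\tag{4}$$
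In (4), the first sum refers to the pass with fidelity $\rho$ and the second to the pass with fidelity $\rho^2$. We used that clarity depends only on $P\mathbf x$, and that $\mathbb E\|PHP\|_F^2=k^2+k$. Assume (2)–(4).

A unit vector $\mathbf e\perp U$ has $N_t\mathbf e=0$, so $\mathbf e^\top A\mathbf e\le2\Delta^2$. Hence all but the top $k$ eigenvalues of $A$ are at most $2\Delta^2$. Now fix a unit vector $\mathbf e\perp\hat U$. Then $\mathbf e^\top A\mathbf e\le2\Delta^2$, and (2) gives, in each pass,
$$\frac1n\sum_t\|N_t\mathbf e\|^2\le6\Delta^2.$$

We convert this average into a bound for every prefix. Put $\tau=\Delta/k$. At least $\tau n$ indices lie within $\tau n$ of a given $t$. One of them, $t'$, has $\|N_{t'}\mathbf e\|^2\le6\Delta^2/\tau=6k\Delta$. By (3) and the Cauchy–Schwarz inequality, $\|N_t-N_{t'}\|\le Ck\sqrt\tau$. Therefore
$$|\mathbf e^\top N_t\mathbf e|\le C\sqrt{k\Delta}\quad\text{for all }t\text{ in both passes.}$$

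Apply Lemma 1 with $v_r=\mathbf e^\top PH(\mathbf x_r)P\mathbf e/n$, and then (4), noting that $k/\sqrt n\le C\sqrt{k\Delta}$. Both $|\mathbf e^\top\mathbb E[c_\rho^2H]\mathbf e|$ and $|\mathbf e^\top\mathbb E[c_{\rho^2}H]\mathbf e|$ are at most $C\sqrt{k\Delta}$. Lemma 7 now gives
$$\mathbf e^\top G\mathbf e\le C\sqrt{k\Delta}\,(1-\rho)^{-2}.$$

Let $Q$ project onto $\hat U^\perp$. Since $G$ is positive semidefinite of rank at most $k$, the assumption on $n$ yields
$$\operatorname{tr}(QGQ)\le Ck^{3/2}\Delta^{1/2}(1-\rho)^{-2}\le\varepsilon^2.$$
Let $h$ be the conditional expectation of $T_\rho f$ given the projection onto $\hat U$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$, applied along $\hat U^\perp$, gives
$$\mathbb E(T_\rho f-h)^2\le\operatorname{tr}(QGQ)\le\varepsilon^2.$$
Finally, $\mathbb E|f-T_\rho f|=1-\mathbb Ec_\rho=2\nu$. Hence $\Pr(\operatorname{sign}h\ne f)\le\mathbb E|f-h|\le2\nu+\varepsilon$. $\square$

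The remaining learning problem does not involve $d$. Let $\ell=\lceil\ln(1/\varepsilon)/(1-\rho)\rceil$. The Hermite tail of $h$ above degree $\ell$ has norm at most $\varepsilon$, and $\mathbb E(f-T_\rho f)^2\le2\nu$. So some polynomial of degree at most $\ell$ on $\hat U$ has squared error at most $4\nu+8\varepsilon^2$. Estimating the Hermite coefficients of the best one from $(k+1)^\ell/\varepsilon^2$ fresh examples, and taking the sign, gives expected classification error at most $4\nu+9\varepsilon^2$.

For example, any Boolean function of $k$ halfspaces has $\nu\le k\arccos(\rho)/\pi$. Taking $1-\rho$ of order $(\varepsilon/k)^2$, the learner finds a subspace supporting error $O(\varepsilon)$ from $d\cdot\mathrm{poly}(k/\varepsilon)$ examples. For the product of $k$ orthogonal signs, with $k$ fixed, low-degree tests need about $d^{k/2}$ unordered examples [9].

The linear dependence on $d$ cannot be improved.

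**Proposition 9.** *Let $f(\mathbf x)=\operatorname{sign}(\mathbf w\cdot\mathbf x)$, with $\mathbf w$ uniform on the unit sphere. Suppose the teacher's orders depend only on the values $\mathbf w\cdot\mathbf x_t$ and on independent randomness. If $n\le d/2$, every learner has expected error at least $1/(2\pi)$.*

*Proof.* Let $\mathbf w_\perp$ be the component of $\mathbf w$ orthogonal to all the examples. Replacing $\mathbf w$ by $\mathbf w-2\mathbf w_\perp$ preserves its conditional law and everything the learner sees. The two halfspaces disagree with probability $\frac2\pi\arcsin\|\mathbf w_\perp\|\ge\frac2\pi\|\mathbf w_\perp\|^2$, and the learner's two errors sum to at least this. Since $\mathbb E\|\mathbf w_\perp\|^2\ge\frac12$, the claim follows. $\square$

## 5 The Power and Limits of Order

A randomly shuffled curriculum is an ordinary i.i.d. sample, so known lower bounds apply to it. For uniform $D$, statistical query learners need $d^{\Omega(\log d)}$ queries or inverse tolerance to learn $d$-term DNF [3]. The strengths do not help them, because each query can be averaged over $\mathbf u$. Theorem 5(a) learns this class in polynomial time.

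For a bound against all algorithms, we use a result of Vardi [21, Theorem 3.2(i)]. Assume that, for some rational $\beta\in(\frac12,1)$, no algorithm running in time $2^{O(N^\beta)}$ distinguishes LWE in dimension $N$ from uniform with advantage above $1/10$. The parameters are those of [21]: modulus $N^2$, error width $\Theta(\sqrt N)$ and $\Theta(N\log N)$ samples. Then $k$-juntas with
$$k=\big\lceil(\log d)^{1/\beta-1}(\log\log d)^2\big\rceil$$
cannot be learned in polynomial time under arbitrary distributions on $\{\pm1\}^d$, even improperly and with $\varepsilon=\delta=1/10$.

**Corollary 10.** *Make this assumption, and consider these juntas in the setting of Section 3.1, with $D$ arbitrary and $\varepsilon=\delta=1/200$. They are learnable in polynomial time from $d^{o(1)}$ examples, sorted either by distance to the boundary or by an $m$-look teacher with $K=O(1)$. No polynomial-time algorithm learns them from shuffled examples.*

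*Proof.* Since $k\log k=o(\log d)$, the upper bounds follow from Theorems 5(b) and 6. Given a learner for shuffled examples, attach independent uniform strengths to Boolean examples and run it. Fix one random strength vector in its hypothesis. By Markov's inequality, the resulting Boolean hypothesis has error at most $1/10$ with probability at least $9/10$. This contradicts [21]. $\square$

The two parts of Theorem 5 cannot be merged, at least for finitely many looks.

**Proposition 11.** *Make the same assumption. Fix a finite $m\ge2$ and a function $\mu$ shared by all features. No polynomial-time algorithm learns polynomial-size DNF, or polynomial-size decision trees, from $m$-look teachers under arbitrary $D$.*

*Proof.* Take a junta $g$ as above. Add $d$ features whose sides always equal $-1$, meaning false, and let the new rule be the OR of $g$ and these features. It has a DNF and a decision tree of size $O(d)$, and it leaves the labels unchanged. A look misreads each new feature independently with probability $p=(1-\mathbb E\mu)/2>0$. Except with probability $nm(1-p)^d=o(1)$, every look is therefore classified as positive. Each score then equals the label, so the order can be simulated from i.i.d. examples. The reduction in Corollary 10 applies. $\square$

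## 6 Conclusion and Future Work

Khan, Zhu and Mutlu proposed that teaching with clear examples first is a response to irrelevant dimensions. We have shown that such an order can remove the computational cost of those dimensions. With independent uniform feature strengths and a fixed noise model, it makes uniform-distribution DNF, and logarithmic-depth trees under any distribution of sides, learnable in polynomial time. With Gaussian inputs, two sorted passes give dimension reduction for every noise-stable low-dimensional concept, at a sample cost linear in $d$.

Our learners store the sequence and examine its prefixes. They would work equally well on the reversed sequence, so the results show the value of grading examples by difficulty, and do not favor one direction. Nor do they show that ordinary gradient training exploits the order. It remains open whether sorting by distance to the boundary teaches DNF in polynomial time, and whether a single noise level suffices in Theorem 8.
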